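# Joint Sampling and Remote Actuation of Markov Sources: Approximation and Hardness from the Helly Number of the Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampler observes a finite Markov source and sends updates to an actuator over a memoryless erasure channel with perfect acknowledgments. The actuator cannot tell an erasure from silence, and its actions do not affect the source. We study the joint design of the two devices for an arbitrary matrix of actuation costs, under a budget on the expected number of transmissions over a finite horizon. The relevant parameter turns out to be the Helly number $h$ of the sublevel sets of the cost. Suppose that some causal strategy meets a given budget and cost target. For any constants with $1/\beta+1/\Gamma<1/h$, we compute a strategy that stays within $\beta$ times the budget and $\Gamma$ times the target, in time polynomial in the input size and the horizon. This holds for every source and every positive success probability. Conversely, take any cost matrix with $h\ge2$ and the class of costs obtained by monotonically rescaling its rows. On this class, no $\beta<h$ allows any constant $\Gamma$ in polynomial time, unless P = NP. The converse uses recent hardness theorems for vertex cover and, when $h=3$, assumes the Unique Games Conjecture. If the actions are ordered and the cost grows away from the correct action, then $h\le2$, however asymmetric the cost is. In contrast, receivers that hold their last action or ignore silence can lose an unbounded factor with only two actions.

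## I. Introduction

In real-time autonomous systems, a source is tracked so that a remote device can act on it, and different wrong actions have different consequences. Salimnejad, Kountouris, and Pappas [1] capture this with the cost of actuation error, a matrix that need not be symmetric. They evaluate several sampling policies on symmetric and birth-death sources, and optimize within simple policy families under a sampling budget. Behind their comparisons lies a general question. Given any source, cost matrix, and budget, how should one sample and act?

The difficulty is that the two decisions interact. Silence tells the actuator something about the source, and what it tells depends on the sampler. The best sampler in turn depends on what the actuator does during silence. In this work, we give an efficient joint design for arbitrary sources and costs, and we identify how much extra budget efficient design requires in the worst case.

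### A. Related work

The cost of actuation error was introduced in [2]. The works [1], [3] optimize parametric sampling policies for a receiver that holds the last sample, and [4] adds a randomized actuation rule for a symmetric source. In [5], the receiver uses the last sample and its age, and the sampler is found from a constrained Markov decision process. These works fix the receiver or restrict it to a small family.

Jointly optimal strategies are known under symmetry and unimodality assumptions [6]–[9]. For general finite sources, [9] gives a dynamic program over beliefs. Alternating optimization can stop at a pair that is not jointly optimal [6]. The work [10] treats the joint problem for finite Markov processes, establishes its computational hardness, and gives a globally optimal algorithm and a cheaper, locally optimal one. Erasures are added in [11], whose remote contextual bandit with ideal acknowledgments is a discounted version of our model. We know of no earlier polynomial-time multiplicative guarantee for arbitrary sources with asymmetric costs, and of no tight inapproximability result for this problem.

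Several of our tools are borrowed. We use the centerpoint argument of Rado [12], which plays the role of threshold rounding for vertex cover [13]. Balancing two kinds of cost against an unknown optimal policy is familiar from inventory control [14]. We use multiplicative weights as in [15], and answering a mixed strategy with an object built from that same strategy appears in [16]. Our converse reduces from hypergraph vertex cover, whose hardness is established in [17]–[19].

### B. Contributions

For the model of Section II, our contributions are as follows.

1. We construct a joint policy in polynomial time whose guarantee depends only on the cost matrix, through a constant that is at most its Helly number $h$ (Theorem 5). The benchmark includes all causal strategies, with arbitrary packet contents and signaling through silence.
2. We show that any budget factor above $h$ yields a constant cost factor. For costs closed under monotone rescaling of rows, no budget factor below $h$ does so in polynomial time, provided that P ≠ NP and, for $h=3$, that the Unique Games Conjecture holds (Theorem 8).
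3. When transmissions are priced, we obtain a deterministic strategy within a factor $2h(1+\delta)$ of the optimum, for any $\delta>0$. For metric costs the factor is at most $8(1+\delta)$, whatever $h$ is. We also give a time-averaged guarantee with an additive term that vanishes with the design horizon (Corollary 6).
4. We exhibit two-action instances on which standard receivers, and a locally optimal pair, lose an unbounded factor (Section VI).

## II. System Model

Time is slotted, with slots $t=1,\dots,T$. The source $X_t$ is a Markov chain on a set $\mathcal X$ of $N$ states, with an arbitrary transition matrix $P$. Both devices know $X_0$.

The actuator has a finite action set $\mathcal A$. Action $a$ in state $x$ costs $C(x,a)\ge0$ and does not affect the source. We assume that every row of $C$ contains a zero. This is only a normalization, since subtracting the row minima lowers the cost of all strategies equally. The matrix of [1] is the case $\mathcal A=\mathcal X$ with zero diagonal.

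In slot $t$, the sampler observes $X_t$ and either transmits a packet ($\alpha_t=1$) or stays idle ($\alpha_t=0$). The channel states $H_t\in\{0,1\}$ are i.i.d. and independent of the source, with $\Pr[H_t=1]=p_s\in(0,1]$. A *delivery* occurs if $\alpha_tH_t=1$. Otherwise the actuator observes silence, whether or not a packet was sent. The actuator then takes an action $A_t$. Deliveries are acknowledged instantly and without error.

A *strategy* $\pi$ specifies both devices. They may share a random seed that is independent of the source and the channel. The decision $\alpha_t$ and the packet content are arbitrary functions of the seed, of $X_0,\dots,X_t$, and of the past acknowledgments. The action $A_t$ is an arbitrary function of the seed, of $X_0$, and of the channel outputs up to slot $t$.

All input data are rational. *Polynomial time* means polynomial in their bit length and in $T$.

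## III. Performance Metrics and Geometry of the Actuation Cost

### A. Metrics

The cost of actuation error and the sampling cost of a strategy are

$$
D(\pi)=\mathbb E\sum_{t=1}^T C(X_t,A_t),\qquad R(\pi)=\mathbb E\sum_{t=1}^T\alpha_t .
$$

The constrained problem is to minimize $D$ subject to $R\le B$. For constants $\beta,\Gamma\ge1$, we express its approximation as the **$(\beta,\Gamma)$-problem**. The input is an instance together with a budget $B>0$ and a target $D_0>0$.

- The answer must be *yes* if some strategy has $R\le B$ and $D\le D_0$.
- The answer must be *no* if no strategy has $R\le\beta B$ and $D\le\Gamma D_0$.

Either answer is allowed in the remaining cases. We also consider a price $\lambda>0$ per transmission, and write

$$
J_\lambda(\pi)=D(\pi)+\lambda R(\pi),\qquad J^*_\lambda=\inf_\pi J_\lambda(\pi).
$$

### B. Helly number and central actions

A *sublevel set* of $C$ is a set $\{a: C(x,a)\le\theta\}$ with $x\in\mathcal X$ and $\theta\ge0$. It contains the actions that are acceptable in state $x$ at tolerance $\theta$.

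The **Helly number** $h(C)$ is the smallest $h\ge1$ with the following property: a family of sublevel sets has a common element whenever each of its subfamilies of at most $h$ sets does. Thus any conflict between requirements is already present among $h$ of them.

The policy depends on a related quantity. Let $\kappa(C)$ be the smallest $\kappa\ge1$ such that, for every distribution $\rho$ on $\mathcal A$, some action $a$ satisfies

$$
\sum_{b}\rho(b)\min\{C(x,a),C(x,b)\}\ \ge\ \frac{C(x,a)}{\kappa}\qquad\text{for all }x. \tag{1}
$$

An action satisfying (1) with $\kappa=\kappa(C)$ is called *central* for $\rho$. One is found by trying all actions and keeping the one with the best constant in (1).

**Lemma 1.**

1. For every cost matrix, $\kappa(C)\le h(C)\le\min\{N,|\mathcal A|\}$.
2. Suppose that $\mathcal A$ is totally ordered, and that each row is nonincreasing up to one of its zeros and nondecreasing afterwards. Then $h(C)\le2$.
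3. If $\mathcal A=\mathcal X$ and $C=d^{\,r}$ for a metric $d$ and some $r>0$, then $\kappa(C)\le2^{r+1}$.
4. If $\mathcal A=\prod_i\mathcal A_i$ and $C(x,a)=\sum_iC_i(x,a_i)$ for cost matrices $C_i$, then $\kappa(C)\le\max_i\kappa(C_i)$.

*Proof.* See Appendix A.

We call the costs in item 2 *ordered*. They include the error indicator and the absolute error used in [1], as well as the squared error. They also allow arbitrarily different, state-dependent penalties for overshooting and undershooting.

## IV. Joint Sampling and Actuation Policy

Fix $\lambda>0$ and $\delta\in(0,1]$, and put

$$
\Lambda=\lambda/p_s,\qquad K=(1+\delta)\,\kappa(C).
$$

The policy operates in *phases*. A phase starts at time $0$ or after a delivery, and ends with the next delivery or at the horizon. Consider a phase that starts from state $z$ with $m$ slots remaining, and number these slots $k=1,\dots,m$.

The actuator follows a *plan* $\mathbf a=(a_1,\dots,a_m)$ as long as nothing arrives. In the slot of a delivery, it takes a zero-cost action for the delivered state. Let $\tau$ be that slot, with $\tau=\infty$ if there is none.

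We do not try to find the best plan. We arrange that every other strategy must pay a comparable amount during the same phase. This removes any need to compare what the two strategies do afterwards.

### A. Sampling rule for a given plan

Starting from $W_{m+1}=0$, compute

$$
G_k(x)=C(x,a_k)+\sum_yP(x,y)W_{k+1}(y),\qquad
W_k(x)=p_s\min\{G_k(x),\Lambda\}+(1-p_s)G_k(x). \tag{2}
$$

Let $\hat c_k(x)=\min\{C(x,a_k),\Lambda\}$. In slot $k$ and state $x$, the sampler transmits $x$ with probability

$$
u_k(x)=\begin{cases}0,&G_k(x)\le\Lambda,\\[4pt] \dfrac{G_k(x)-\Lambda}{G_k(x)-\hat c_k(x)},&G_k(x)>\Lambda .\end{cases} \tag{3}
$$

This number lies in $[0,1]$ because $\hat c_k(x)\le\Lambda$. The rule looks ahead: it may transmit while the planned action is still correct, to guard against later erasures.

For the analysis, define the *charge* of slot $k$ by

$$
Y_k=\begin{cases}C(X_k,a_k),&k<\tau,\\ \hat c_k(X_k),&k=\tau,\\ 0,&k>\tau,\end{cases}
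$$

and set

$$
w=\mathbb E\sum_{k=1}^mY_k,\qquad \ell_k(b)=\mathbb E\min\{Y_k,C(X_k,b)\},\quad b\in\mathcal A. \tag{4}
$$

**Lemma 2.** The expected actuation cost of the phase is at most $w$, and its expected number of transmissions is at most $w/\lambda$. Moreover, on the event $\{\tau\ge k\}$,

$$
\mathbb E\Big[\sum_{j= k}^mY_j\ \Big|\ \text{history before slot }k,\ X_k,\ H_k\Big]=
\begin{cases}G_k(X_k),&H_k=0,\\ \min\{G_k(X_k),\Lambda\},&H_k=1.\end{cases} \tag{5}
$$

*Proof.* See Appendix B.

### B. Comparison with an arbitrary strategy

Run any strategy $\pi$ alongside the policy, on the same source and channel sequences, with an independent seed. At the start of one of our phases, let $b_k$ be the action that $\pi$ would take in slot $k$ if it had no delivery in slots $1,\dots,k$. The sequence $b_1,\dots,b_m$ is determined by the history and by the seed of $\pi$.

**Lemma 3.** Conditionally on the history before the phase, the seed of $\pi$, and our plan,

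$$
\mathbb E\sum_{k\le\min\{\tau,m\}}\big(C(X_k,A_k^\pi)+\lambda\alpha^\pi_k\big)\ \ge\ \sum_{k=1}^m\ell_k(b_k). \tag{6}
$$

*Proof.* See Appendix C.

The sampler of $\pi$ does not appear on the right side of (6). That side is also a sum of separate terms, one for each slot. These two properties make the choice of plans tractable.

### C. Choice of plans

For each pair $(z,m)$ we build a list of plans. Let $\gamma=\delta/(2+\delta)$ and $M=\lceil T|\mathcal A|^2/\gamma^2\rceil$. Initialize weights $v^1_k(b)=1$. For $n=1,\dots,M$, do the following.

1. For each $k$, let $\rho^n_k$ be the distribution proportional to $v^n_k$, and let $a^n_k$ be central for $\rho_k^n$.
2. Compute the quantities (4) for the plan $\mathbf a^n$, and call them $w^n$ and $\ell^n_k$. If $w^n=0$, stop and return this plan with probability one.
3. Update $v_k^{n+1}(b)=v^n_k(b)\big(1-\gamma\,\ell^n_k(b)/w^n\big)$.

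After the last round, give plan $\mathbf a^n$ a probability $q_n$ proportional to $1/w^n$.

**Lemma 4.** For every sequence $b_1,\dots,b_m$ of actions,

$$
\sum_nq_nw^n\ \le\ K\sum_nq_n\sum_{k=1}^m\ell^n_k(b_k). \tag{7}
$$

*Proof.* See Appendix D.

The proposed strategy $\pi^\circ$ draws a plan from this distribution at the start of each phase, using fresh bits of the shared seed. It then samples according to (3).

**Theorem 5.** For every source, cost matrix, $p_s\in(0,1]$, $\lambda>0$, and $\delta\in(0,1]$,

$$
\max\{D(\pi^\circ),\ \lambda R(\pi^\circ)\}\ \le\ (1+\delta)\,\kappa(C)\,J^*_\lambda\ \le\ (1+\delta)\,h(C)\,J^*_\lambda . \tag{8}
$$

The strategy $\pi^\circ$ and the values $D(\pi^\circ)$ and $R(\pi^\circ)$ can be computed in time polynomial in the input length, $T$, and $1/\delta$.

*Proof.* See Appendix E.

## V. Joint Policy Optimization

### A. Achievable guarantees

In the next statement, $\bar D$ and $\bar R$ are the upper limits of the expected cost and transmissions per slot over an infinite horizon. We write $C_{\max}$ for the largest entry of $C$.

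**Corollary 6.**

1. *Budget constraint.* Fix constants with $1/\beta+1/\Gamma<1/\kappa_0$, and suppose that $\kappa(C)\le\kappa_0$. Given $B,D_0>0$ such that some strategy has $R\le B$ and $D\le D_0$, one can compute in polynomial time a strategy with $R\le\beta B$ and $D\le\Gamma D_0$. The $(\beta,\Gamma)$-problem is solvable in polynomial time on these instances.
2. *Transmission price.* For fixed $\delta$, one can compute in polynomial time a deterministic strategy with $J_\lambda\le2KJ^*_\lambda$, whose packets carry only the current state. If $p_s=1$ and every nonzero cost exceeds $\lambda$, the factor improves to $K$.
3. *Time averages.* For every $L\ge1$, the design for horizon $L$ yields an infinite-horizon strategy $\pi^L$ such that, for every infinite-horizon strategy $\pi$,
$$
\max\{\bar D(\pi^L),\lambda\bar R(\pi^L)\}\le K\big(\bar D(\pi)+\lambda\bar R(\pi)\big)+\frac{\max\{C_{\max},\lambda\}}{p_sL}.
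$$

*Proof.* See Appendix F.

### B. Necessity of the budget factor

Fix a cost matrix $C_0$. Let $\mathcal K(C_0)$ be the class of instances with the same action set, an arbitrary source and horizon, and cost rows of the form

$$
C(x,\cdot)=\varphi_x\big(C_0(i_x,\cdot)\big).
$$

Here $i_x$ is a row index of $C_0$, and $\varphi_x$ is nondecreasing with $\varphi_x(0)=0$. The class respects the rankings of actions in $C_0$ but leaves the magnitudes free. It includes states in which all actions cost zero. Every sublevel set of such a $C$ is a sublevel set of $C_0$, so $h(C)\le h(C_0)$.

Let $\mathrm{VC}_h$ be the problem of finding the minimum weight of a vertex cover in an $h$-uniform hypergraph with weighted vertices.

**Lemma 7.** Let $h=h(C_0)\ge2$. Fix $p_s\in(0,1]$ and constants $\beta'>\beta\ge1$ and $\Gamma\ge1$. Suppose that, on $\mathcal K(C_0)$ with this $p_s$, a polynomial-time algorithm either solves the $(\beta,\Gamma)$-problem or approximates $J^*_{p_s/2}$ within a factor $\beta$. Then $\mathrm{VC}_h$ can be approximated within $\beta'$ in polynomial time. The reduction uses only costs in $\{0,1\}$.

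*Proof.* See Appendix G.

We combine this with the following known results, in which all factors are constants.

- $\mathrm{VC}_2$ is NP-hard to approximate within any factor below $2$ [19].
- For $h\ge4$, $\mathrm{VC}_h$ is NP-hard to approximate within any factor below $h$. For $h=3$, this holds below $1+\sqrt2$ [18].
- Under the Unique Games Conjecture, $\mathrm{VC}_h$ is NP-hard to approximate within any factor below $h$, for every $h\ge2$ [17].

The first two are recent preprints. Under the Unique Games Conjecture, [17] alone suffices for the next theorem.

**Theorem 8.** Let $C_0$ have Helly number $h\ge2$, and fix $p_s\in(0,1]$. Assume P ≠ NP and, if $h=3$, the Unique Games Conjecture. On $\mathcal K(C_0)$, the following hold.

1. For every $\beta>h$, the $(\beta,\Gamma)$-problem is solvable in polynomial time whenever $\Gamma>h\beta/(\beta-h)$.
2. For every $\beta<h$, there is no constant $\Gamma$ for which it is solvable in polynomial time.
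3. The infimum of the polynomial-time approximation factors for $J_\lambda^*$, with $\lambda$ part of the input, lies in $[h,2h]$. It equals $h$ when $p_s=1$ and the nonzero costs are required to exceed $\lambda$.

*Proof.* The upper bounds follow from Lemma 1 and Corollary 6, and need no complexity assumption. The lower bounds follow from Lemma 7 and the results just listed. For the last claim, note that at $p_s=1$ the reduction has $\lambda=1/2$ and costs in $\{0,1\}$. ∎

*Remark.* For ordered costs, the critical budget factor is therefore exactly $2$, unless P = NP. The upper bound holds for any number of actions and any degree of asymmetry, and the lower bound already holds with two actions. The lower bound is a worst case over sources. It is not claimed for the particular chains studied in [1].

## VI. Comparison with Standard Receivers

The following instances show that the usual designs have no comparable guarantee. Let $\mathcal A=\{0,1\}$, $p_s=1$, $\lambda=1/2$, and $T=n+1$ with $n$ even.

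In slot 1, the source enters one of $n+1$ disjoint deterministic paths. The *main* path has probability $2/(n+2)$, and each of $n$ *side* paths has probability $1/(n+2)$. In slot $k+1$, for $1\le k\le n$, the main path requires action $k\bmod2$, and side path $k$ requires the other action. Violating a requirement costs 1. All other costs are zero.

Suppose that the sampler transmits only in slot 1 of the main path, and that the actuator serves the side paths during silence. This strategy makes no errors, so $J^*_\lambda\le1/(n+2)$. Now consider three alternatives.

1. *The action is held constant between deliveries.* The initial action is wrong for $n/2$ side paths. Each of them needs a transmission or suffers an error, so $J_\lambda\ge n/(4(n+2))$.
2. *The action minimizes the expected cost given the last sample and its age.* Before any delivery, this actuator serves the main path. Every side path then needs a transmission or suffers an error, so $J_\lambda\ge n/(2(n+2))$.
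3. *The side paths transmit in slot 1, and the actuator serves the main path during silence.* After a delivery, it serves the reported path. There are no errors, so the actuator cannot improve. Each side path must pay at least $1/2$ against this actuator, so the sampler cannot improve either. This is a fixed point of alternating optimization, with $J_\lambda=n/(2(n+2))$.

The first two bounds hold for every sampler. Table I compares them with Corollary 6.

**Table I.** Ratio $J_\lambda/J_\lambda^*$ on the instances above.

| Hold | Last sample and age | Locally optimal pair | Proposed |
|---|---|---|---|
| $\ge n/4$ | $\ge n/2$ | $\ge n/2$ | $\le2(1+\delta)$ |

## VII. Conclusions

We studied the joint design of sampling and actuation for arbitrary finite Markov sources over an erasure channel with acknowledgments. We gave a polynomial-time policy whose guarantee depends only on the geometry of the actuation cost. Under the complexity assumptions of Theorem 8, the Helly number is the exact critical budget factor for costs closed under monotone rescaling of rows. For the priced problem, a gap between $h$ and $2h$ remains in general. The analysis does not cover missing acknowledgments, actions that affect the source, or costs with memory such as the consecutive error.

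## Appendix

### A. Proof of Lemma 1

*Item 1.* Let $h=h(C)$ and fix $\rho$. For each $x$, let $\theta_x$ be the smallest entry of row $x$ for which $S_x=\{b:C(x,b)\le\theta_x\}$ has $\rho(S_x)>1-1/h$. By the union bound, any $h$ of these sets intersect. Hence some action $a$ lies in all of them.

Since $C(x,a)\le\theta_x$ and $\theta_x$ is minimal,

$$
\rho\{b:C(x,b)<C(x,a)\}\le\rho\{b:C(x,b)<\theta_x\}\le1-1/h .
$$

So the minimum in (1) equals $C(x,a)$ with probability at least $1/h$, and $\kappa(C)\le h$.

If $h\ge2$, the minimality of $h$ gives sublevel sets $S_1,\dots,S_h$ and actions $f_1,\dots,f_h$ with

$$
\bigcap_{i=1}^hS_i=\emptyset,\qquad f_j\in\bigcap_{i\ne j}S_i . \tag{9}
$$

The actions $f_j$ are distinct, so $h\le|\mathcal A|$. Sublevel sets of the same row are nested, so the sets in (9) come from distinct rows, and $h\le N$.

*Item 2.* The sublevel sets are intervals. Finitely many pairwise intersecting intervals all contain the largest of their left endpoints.

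*Item 3.* Among all closed balls of $\rho$-mass at least $1/2$, choose one of smallest radius $r_0$, with center $a$. Fix $x\ne a$ and put $\Delta=d(x,a)$.

If $\Delta>2r_0$, every point of this ball is at distance at least $\Delta/2$ from $x$. If $\Delta\le2r_0$, the set $\{b:d(x,b)<\Delta/2\}$ is a closed ball of radius less than $r_0$, so its mass is less than $1/2$. In both cases $\rho\{b:d(x,b)\ge\Delta/2\}\ge1/2$. The left side of (1) is thus at least $\frac12(\Delta/2)^r$.

*Item 4.* Choose each $a_i$ central for the $i$th marginal of $\rho$. Then apply $\min\{\sum_i s_i,\sum_i t_i\}\ge\sum_i\min\{s_i,t_i\}$. ∎

### B. Proof of Lemma 2

We prove (5) by backward induction on $k$. Averaging (5) over $H_k$ gives $W_k(X_k)$. By the induction hypothesis, the expected charge from slot $k$ onward is therefore $G_k(X_k)$ if there is no delivery in slot $k$. It is $\hat c_k(X_k)$ if there is one.

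This proves (5) when $H_k=0$, and also when $G_k(X_k)\le\Lambda$. In the remaining case, (3) gives

$$
(1-u_k)G_k+u_k\hat c_k=G_k-u_k(G_k-\hat c_k)=\Lambda .
$$

The actuation cost is $Y_k$ for $k<\tau$ and zero for $k=\tau$. Its expected total is thus at most $w$.

For the transmissions, let $\nu$ be the first slot with $G_\nu(X_\nu)>\Lambda$, with $\nu=\infty$ if there is none. Nothing is sent before $\nu$, so $\tau\ge\nu$. On $\{\nu=k\}$, the expected charge from slot $k$ onward is $W_k(X_k)\ge\Lambda$. Hence

$$
w\ge\Lambda\Pr[\nu\le m]\ge\Lambda\Pr[\tau\le m].
$$

Since $H_k$ is independent of $\mathbb 1\{\tau\ge k\}\alpha_k$,

$$
\Pr[\tau\le m]=\sum_{k=1}^m\mathbb E[\mathbb 1\{\tau\ge k\}\alpha_kH_k]=p_s\,\mathbb E\sum_{k\le\min\{\tau,m\}}\alpha_k .
$$

The claim follows from $\Lambda p_s=\lambda$. ∎

### C. Proof of Lemma 3

Let $\sigma$ be the first slot, counted from the start of our phase, in which $\pi$ has a delivery. For $k<\sigma$ we have $A^\pi_k=b_k$, and for $k>\tau$ we have $Y_k=0$. Therefore, on every sample path,

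$$
\sum_{k=1}^m\min\{Y_k,C(X_k,b_k)\}\le\sum_{k\le\min\{\tau,m\}}C(X_k,A^\pi_k)+\sum_{k=1}^m\mathbb 1\{\sigma=k\le\tau\}\sum_{j=k}^mY_j . \tag{10}
$$

The left side has expectation $\sum_k\ell_k(b_k)$.

Identity (5) remains valid when the history includes the seed and the past of $\pi$. Indeed, given $X_k$, these are independent of the future source, the future channel, and our unused randomness.

The event $\{\sigma=k\le\tau\}$ is determined by this enlarged history, $X_k$, and $H_k$. It also implies $H_k=1$. By (5), the last term of (10) thus has expectation at most

$$
\Lambda\sum_{k=1}^m\Pr[\sigma=k\le\tau]\le\Lambda\sum_{k=1}^m\mathbb E\big[\mathbb 1\{\tau\ge k\}\alpha^\pi_kH_k\big]=\lambda\,\mathbb E\sum_{k\le\min\{\tau,m\}}\alpha_k^\pi .
$$

The equality holds because $H_k$ is independent of $\mathbb 1\{\tau\ge k\}\alpha^\pi_k$. Taking expectations in (10) proves (6). ∎

### D. Proof of Lemma 4

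If the procedure stops early, the left side of (7) is zero. Otherwise, write $\kappa=\kappa(C)$ and $g^n_k=\ell^n_k/w^n$. The entries of $g^n_k$ lie in $[0,1]$.

For $0<y\le c$ and $c'\ge0$, we have $\min\{y,c'\}\ge(y/c)\min\{c,c'\}$. Apply this with $y=Y_k$ and $c=C(X_k,a^n_k)$. By the centrality of $a_k^n$,

$$
\sum_b\rho^n_k(b)\min\{Y_k,C(X_k,b)\}\ge Y_k/\kappa ,
$$

and this also holds when $Y_k=0$. Taking expectations and summing over $k$ yields

$$
\sum_{k=1}^m\langle\rho^n_k,g^n_k\rangle\ge1/\kappa . \tag{11}
$$

Now fix $k$. Round $n$ multiplies the total weight by $1-\gamma\langle\rho^n_k,g^n_k\rangle$. Since $\gamma\le1/3$, we have $1-\gamma g\ge e^{-\gamma(1+\gamma)g}$ for $g\in[0,1]$. Consequently,

$$
\exp\Big(-\gamma(1+\gamma)\sum_ng^n_k(b_k)\Big)\le v^{M+1}_k(b_k)\le|\mathcal A|\exp\Big(-\gamma\sum_n\langle\rho^n_k,g^n_k\rangle\Big).
$$

Take logarithms, sum over $k$, and use (11):

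$$
(1+\gamma)\sum_n\sum_kg^n_k(b_k)\ge\frac M\kappa-\frac{m\ln|\mathcal A|}{\gamma}\ge(1-\gamma)\frac M\kappa .
$$

The last step uses $\kappa\le|\mathcal A|$, which gives $M\gamma^2\ge\kappa m\ln|\mathcal A|$.

Since $(1+\gamma)/(1-\gamma)=1+\delta$, we obtain $M\le K\sum_n\sum_kg^n_k(b_k)$. Dividing by $\sum_n1/w^n$ gives (7). ∎

### E. Proof of Theorem 5

Run $\pi^\circ$ and an arbitrary $\pi$ together, as in Section IV-B. Fix $s<T$. Condition on the seed of $\pi$ and on the history up to the end of slot $s$, and suppose that a phase of $\pi^\circ$ starts there.

The sequence $(b_k)$ is now fixed, and our plan is drawn independently of it. By Lemma 2, our expected actuation cost in the phase is at most $\sum_nq_nw^n$. The same bound holds for $\lambda$ times our expected number of transmissions. By Lemmas 4 and 3, $\sum_nq_nw^n$ is at most $K$ times the expected sum of $C(X_t,A^\pi_t)+\lambda\alpha_t^\pi$ over the slots of that phase.

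Multiply by the indicator that a phase starts after slot $s$, take expectations, and sum over $s$. The phases partition $\{1,\dots,T\}$, so

$$
\max\{D(\pi^\circ),\lambda R(\pi^\circ)\}\le KJ_\lambda(\pi).
$$

Taking the infimum over $\pi$ and using Lemma 1 proves (8).

It remains to bound the running time. For a given plan, the probabilities $\mu_k(x)=\Pr[X_k=x,\tau\ge k]$ satisfy

$$
\mu_1=P(z,\cdot),\qquad\mu_{k+1}(y)=\sum_x\mu_k(x)\big(1-p_su_k(x)\big)P(x,y).
$$

A delivery occurs in slot $k$ and state $x$ with probability $\mu_k(x)p_su_k(x)$. These numbers determine $w$, the $\ell_k$, and the expected cost and transmissions of the phase. There are at most $NT$ lists, each with at most $M$ plans.

All these quantities are rationals of polynomial length, because they depend only on the input and on a string of actions. Each weight is a product of at most $M$ rationals of polynomial length. Finally, $D(\pi^\circ)$ and $R(\pi^\circ)$ are obtained from a linear backward recursion over the pairs $(z,m)$, of depth at most $T$. ∎

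### F. Proof of Corollary 6

*Item 1.* Choose $\delta$ with $(1+\delta)\kappa_0(1/\beta+1/\Gamma)\le1$, and put $\lambda=\Gamma D_0/(\beta B)$. If some strategy meets $B$ and $D_0$, then

$$
KJ^*_\lambda\le K(D_0+\lambda B)=K\Big(\frac1\Gamma+\frac1\beta\Big)\Gamma D_0\le\Gamma D_0=\lambda\beta B .
$$

Both bounds follow from (8). To solve the $(\beta,\Gamma)$-problem, evaluate $\pi^\circ$ and answer *yes* exactly when it satisfies these bounds.

*Item 2.* By (8), $J_\lambda(\pi^\circ)\le2KJ^*_\lambda$.

Suppose that $p_s=1$ and that all nonzero costs exceed $\lambda$. Then $W_k\le\lambda$, and (3) transmits exactly when the planned action has nonzero cost. Hence $D(\pi^\circ)=0$ and $J_\lambda(\pi^\circ)\le KJ_\lambda^*$.

To remove the randomness, process $m=1,\dots,T$ in order. For each plan in the list of $(z,m)$, the sampler faces a finite Markov decision problem, whose costs after a delivery have already been computed. Solve it by dynamic programming, and keep the best plan with its optimal deterministic sampler. By induction on $m$, the resulting cost-to-go is at most that of $\pi^\circ$.

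*Item 3.* Run $\pi^\circ$ for a block of $L$ slots. Then transmit in every slot until a delivery occurs, and start a new block from the delivered state.

At most $T/L+1$ blocks start before time $T$, and they all end by time $T+L$. The argument of Appendix E applies to every phase of these blocks. Their expected actuation cost, and $\lambda$ times their expected number of transmissions, are therefore each at most $K$ times the priced cost of $\pi$ over $T+L$ slots.

Each interval between blocks has mean length $1/p_s$. Each of its slots adds at most $C_{\max}$ to the first quantity and $\lambda$ to the second. Divide by $T$ and let $T\to\infty$. ∎

### G. Proof of Lemma 7

Take sublevel sets $S_j$ of $C_0$ and actions $f_j$ as in (9). The rows $c_j(a)=\mathbb 1\{a\notin S_j\}$ and the zero row are all allowed in $\mathcal K(C_0)$.

Consider an $h$-uniform hypergraph with edges $e_1,\dots,e_m$, where $m\ge1$, and order the vertices within each edge. After deleting vertices of weight zero and the edges they cover, we may assume that the weights $\omega(v)$ are positive and sum to one. The minimum cover weight, $\mathrm{opt}$, then lies in $[\omega_{\min},1]$.

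Fix a small rational $\xi>0$ and put $D_0=\xi\omega_{\min}/\Gamma$. Let $L\ge1$ be the least integer with $m(1-p_s)^L\le D_0$, and let $T=L+m$. For fixed $p_s$, this is polynomial in the input length.

The source starts at a root and moves to $(v,1)$ with probability $\omega(v)$. It then visits $(v,2),\dots,(v,T)$ and returns to the root. State $(v,L+k)$ has cost row $c_j$ if $v$ is the $j$th vertex of $e_k$. Every other state has the zero row.

*Claim (a): some strategy has $R\le\mathrm{opt}/p_s$ and $D\le D_0$.*

Let $Q$ be an optimal cover. If $v\in Q$, the sampler transmits until a delivery occurs or slot $L$ has passed. If $v\notin Q$, it never transmits. After a delivery, the actuator knows the whole path and pays nothing. Without a delivery, it plays $f_j$ in slot $L+k$, where $j$ is the position in $e_k$ of some vertex of $Q$.

By (9), this costs nothing when $v\notin Q$. When $v\in Q$, all $L$ attempts fail with probability $(1-p_s)^L$, and the cost is then at most $m$. The expected number of transmissions is at most $\omega(Q)/p_s$.

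*Claim (b): every strategy has $p_sR+D\ge\mathrm{opt}$.*

Fix the seed, and let $b_1,\dots,b_T$ be the actions taken if nothing is delivered. Let $Q'$ be the set of vertices on whose paths these actions have positive cost. By (9), each $b_{L+k}$ lies outside some $S_j$, so $Q'$ meets every edge. Thus $v\in Q'$ with probability at least $\mathrm{opt}$.

On that event, either a delivery occurs or the cost is at least one. The expected number of deliveries is $p_sR$. Averaging over the seed proves the claim.

Now suppose that the $(\beta,\Gamma)$-problem can be solved. Query it with target $D_0$ and budget $B=q/p_s$, for $q=\omega_{\min}(1+\xi)^i$, $i=0,1,\dots$, up to the first value that is at least one. By (a), the answer is *yes* whenever $q\ge\mathrm{opt}$. By (b), an answer *yes* implies

$$
\mathrm{opt}\le\beta q+\Gamma D_0\le(\beta+\xi)q .
$$

The least $q$ with answer *yes* therefore satisfies $q/(1+\xi)\le\mathrm{opt}\le(\beta+\xi)q$. For small $\xi$, this determines $\mathrm{opt}$ within a factor $\beta'$.

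For the priced problem with $\lambda=p_s/2$, the two claims give

$$
\mathrm{opt}/2\le J^*_\lambda\le(1+2\xi)\,\mathrm{opt}/2 .
$$

A $\beta$-approximation of $J^*_\lambda$ thus gives a $\beta'$-approximation of $\mathrm{opt}$ when $\xi$ is small. ∎

## References

[1] M. Salimnejad, M. Kountouris, and N. Pappas, "Real-time reconstruction of Markov sources and remote actuation over wireless channels," arXiv:2302.13927, 2023.

[2] N. Pappas and M. Kountouris, "Goal-oriented communication for real-time tracking in autonomous systems," in *IEEE Int. Conf. on Autonomous Systems*, 2021.

[3] M. Salimnejad, M. Kountouris, and N. Pappas, "State-aware real-time tracking and remote reconstruction of a Markov source," arXiv:2309.11950, 2023.

[4] M. Salimnejad, A. Ephremides, M. Kountouris, and N. Pappas, "Optimal sampling and actuation for real-time monitoring of Markov sources," arXiv:2604.00748, 2026.

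[5] J. Luo and N. Pappas, "On the role of age and semantics of information in remote estimation of Markov sources," arXiv:2507.18514, 2025.

[6] B. Hajek, K. Mitzel, and S. Yang, "Paging and registration in cellular networks: Jointly optimal policies and an iterative algorithm," *IEEE Trans. Inf. Theory*, vol. 54, no. 2, 2008.

[7] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," *IEEE Trans. Autom. Control*, vol. 56, no. 9, 2011.

[8] A. Nayyar, T. Başar, D. Teneketzis, and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Autom. Control*, vol. 58, no. 9, 2013.

[9] J. Chakravorty and A. Mahajan, "Remote estimation over a packet-drop channel with Markovian state," *IEEE Trans. Autom. Control*, vol. 65, no. 5, 2020.

[10] P. Talli *et al.*, "Pragmatic communication for remote control of finite-state Markov processes," arXiv:2405.10672, 2024.

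[11] R. Planchon, F. Chiariotti, F. Mason, A. Zanella, and D. Gündüz, "On the optimality of implicit feedback in Markov decision processes over imperfect links," arXiv:2611.06365, 2026.

[12] R. Rado, "A theorem on general measure," *J. London Math. Soc.*, vol. 21, 1946.

[13] D. S. Hochbaum, "Approximation algorithms for the set covering and vertex cover problems," *SIAM J. Comput.*, vol. 11, no. 3, 1982.

[14] R. Levi, M. Pál, R. O. Roundy, and D. B. Shmoys, "Approximation algorithms for stochastic inventory control models," *Math. Oper. Res.*, vol. 32, no. 2, 2007.

[15] Y. Freund and R. E. Schapire, "Adaptive game playing using multiplicative weights," *Games Econ. Behav.*, vol. 29, 1999.

[16] Y. Cheng, Z. Jiang, K. Munagala, and K. Wang, "Group fairness in committee selection," in *ACM Conf. on Economics and Computation*, 2019.

[17] S. Khot and O. Regev, "Vertex cover might be hard to approximate to within $2-\varepsilon$," *J. Comput. Syst. Sci.*, vol. 74, no. 3, 2008.

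[18] Karthik C. S. and D. Minzer, "Improved multilayered PCPs and hypergraph vertex cover," arXiv:2609.06775, 2026.

[19] OpenAI, "The factor-two hardness threshold for vertex cover," preprint, github.com/openai/math, Sept. 2026.
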